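# Writing one bit on dirty paper: minimum energy and optimal schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bit is hidden in a host signal known only to the embedder, and it is read after the addition of white Gaussian noise of unit variance. Without a host, an error probability $\Phi(-a)$ costs the energy $a^2$. This article determines the extra cost of the host when $a$ is large, the energy is constrained on average, and the signal length is free. For a white Gaussian host of variance $Q$, the minimum energy over all embedders and decoders is
$$a^2+\min_{\ell=1,2,\dots}\Big\{\frac Q\ell+\frac{a^2(\ell-1)}{2Q}\Big\}+o(a),$$
uniformly in $Q$. For an arbitrary host and a shared key, it is $a^2+\sqrt2\,a+o(a)$. Lattice dither modulation, which was conjectured to be optimal, needs at least $4a^2/3$ in every dimension. These values are attained with polynomial and sinusoidal solutions of the 'fundamental equation' of zero-bit watermarking. Under a peak energy constraint and for $Q\ge10$, the host costs at least a factor $10/9$.

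## I. Introduction

Costa's theorem says that a host known at the embedder does not reduce the capacity of a Gaussian channel [2]. Many watermarks, however, carry a handful of bits over a very long signal. The relevant figure is then the energy needed for a given error probability, and capacity does not determine it.

Furon [1] studied this regime of fixed energy and growing length for watermark detection. Maximizing the Pitman efficacy, he obtained a partial differential equation whose solutions include spread spectrum, proportional embedding, JANIS [3] and a sinusoidal family. His optimality statement is local in the watermark amplitude and assumes an asymptotically Gaussian statistic. It leaves open which solution to use, and whether quite different schemes do better. We answer both questions for a payload of one bit at high reliability.

### A. Motivations from practice

A two-valued copy status is the simplest hidden message, and it must almost never be misread. Two designs are classical.

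- Improved spread spectrum (ISS) [4] cancels the host along a carrier. With full cancellation it needs the energy $a^2+Q$, which is poor for strong hosts.
- Spread transform dither modulation (STDM) [5] quantizes the host along the carrier. It needs about $4a^2/3$ whatever the host, a loss of 1.25 dB.

We show that this loss can be avoided for every host, with operations linear in the signal length.

### B. Motivations from theory

At positive rates, distortion compensated dither modulation (DC-DM) on good lattices achieves capacity for arbitrary hosts [6]. Error exponents and dispersion are studied in [7], [8] and [9]. These works concern growing message sets. For detection, Merhav and Sabbag [10] find optimal schemes among detectors limited to prescribed statistics.

For few messages, Moulin, Goteti and Koetter [11] argued that sparse, low-dimensional lattices beat nearly spherical ones. Furon [1, Sect. I-B] records this as the conjecture that sparse lattice DC-DM is optimal at zero rate. We know of no earlier lower bound, valid for all one-bit schemes of all lengths, beyond the host-free value $a^2$.

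Our main result, Theorem 1, is that the minimum average energy is $a^2+\Gamma(a,Q)+o(a)$, where
$$\Gamma(a,Q)=\min_{\ell\ge1}\Gamma_\ell,\qquad \Gamma_\ell=\frac Q\ell+\frac{a^2(\ell-1)}{2Q},\qquad \Gamma(a,\infty)=\sqrt2\,a,\tag{1}$$
and $Q=\infty$ stands for an arbitrary host. Costa's conclusion thus holds to first order for a single bit. To second order, an arbitrary host raises the required amplitude by $1/\sqrt2$ noise standard deviations.

The integer $\ell$ is the degree of a polynomial decoder, and each degree is optimal in its own range of $Q/a$. Theorem 2 shows that, strictly inside such a range, every optimal keyless scheme is asymptotically built on a solution of Furon's equation.

The constructions combine ideas from [1] and [4], and their analysis is short. Most of the work is in the converse, which assumes no regularity of the embedder or the decoder.

## II. Setting and notation

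### A. Embedding and decoding sides

The embedder receives a host $s\in\mathbb R^n$ and a uniform bit $b=\pm1$, and adds a watermark $x_b(s)$. The decoder observes $r=s+x_b(s)+Z$, with $Z\sim\mathcal N(0,I_n)$, and decides $+1$ if $r$ lies in a set $\mathcal A$.

The maps $x_\pm$ and the set $\mathcal A$ are only assumed measurable. They may depend on a shared random key. Host, bit, key and noise are independent. The energy is $D=\mathrm E\|x_b\|^2$ and the error probability is $P_e$.

For $0<Q<\infty$, the host is $S\sim\mathcal N(0,QI_n)$. For $Q=\infty$, the host is deterministic, and $D$ and $P_e$ are suprema over $s$ of averages over bit, key and noise. With $\Phi$ the standard normal distribution function, define
$$D^\star(a,Q)=\inf\{D:\ P_e\le\Phi(-a)\},\qquad a>0.$$
The infimum runs over all lengths $n$ and all schemes. For a noise variance $\sigma^2$, the corresponding value is $\sigma^2D^\star(a,Q/\sigma^2)$.

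### B. The non-blind bound

We split the two possible watermarks into a common part and an antipodal part:
$$x_b=m+b\,d\,e,\qquad d\ge0,\quad\|e\|=1.\tag{2}$$
Here $m,d,e$ depend on the host and the key. Even a decoder knowing the host errs with probability at least $\mathrm E\,\Phi(-d)$. As $y\mapsto\Phi(-\sqrt y)$ is convex, $P_e\le\Phi(-a)$ forces $\mathrm E d^2\ge a^2$. Hence
$$D\ge a^2+\mathrm E\|m\|^2.\tag{3}$$

### C. The fundamental equation

The equation of [1], for a detection function $t$ of efficiency $\eta$, is
$$\eta\,t(s)-Q^{-1}s\cdot\nabla t(s)+\nabla^2t(s)=0.\tag{4}$$
For a flat host, the middle term is absent.

For finite $Q$, a square-integrable function of $S$, scalar or vector, has an orthogonal Hermite expansion $g=\sum_{j\ge0}g_j$. The component $g_j$ solves (4) with $\eta=j/Q$. Its gradient is a Hermite component of degree $j-1$, and $\mathrm E\|\nabla g_j\|^2=(j/Q)\mathrm E\|g_j\|^2$.

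Let $S,S'$ be jointly Gaussian hosts with cross-covariance $\rho QI_n$. Mehler's formula [12] gives
$$\mathrm E\{g_j(S)\mid S'\}=\rho^jg_j(S'),\qquad \mathrm E\{g(S)\cdot g(S')\}=\sum_j\rho^j\,\mathrm E\|g_j\|^2.\tag{5}$$

### D. Elementary properties of $\Gamma$

Since $\Gamma_{\ell+1}-\Gamma_\ell=a^2/(2Q)-Q/(\ell(\ell+1))$, the degree $\ell$ is a minimizer exactly when
$$\ell(\ell-1)\le 2Q^2/a^2\le\ell(\ell+1).$$
On this range $\Gamma_\ell$ increases with $Q$, up to $a\sqrt{2\ell/(\ell+1)}$. Together with the inequality of arithmetic and geometric means, this gives
$$\sqrt2\,a-\frac{a^2}{2Q}\le\Gamma(a,Q)\le\min(Q,\sqrt2\,a).$$

## III. Schemes built on fundamental solutions

### A. From a solution to a clean channel

We use two centered, unit-variance solutions of (4).

- For a Gaussian host, take the JANIS function $t(s)=Q^{-\ell/2}s_1\cdots s_\ell$ on blocks of $\ell$ samples. Put $\eta=\ell/Q$ and $\gamma=1$.
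- For an arbitrary host, take $t(s)=\sqrt2\cos(\sqrt\eta\,s+\varphi)$ on single samples, with any $\eta>0$. Put $\gamma=e^{-\eta/2}$. The key supplies an independent uniform phase $\varphi$ for each sample, so the arguments of the cosines are i.i.d. uniform whatever the host.

In both cases $\mathrm E\|\nabla t\|^2=\eta$ and $\mathrm E_Z\,t(s+Z)=\gamma\,t(s)$.

Over $k$ blocks, let $\bar t(r)=k^{-1/2}\sum_it(r^{(i)})$. To convey a real number $\mu$, embed
$$x=\eta^{-1}\big(\mu-\bar t(s)\big)\nabla\bar t(s).\tag{6}$$
The gradient direction is that of [1]. The host-dependent amplitude is the idea of [4], which was applied to nonlinear detectors in [13] and [1, Sect. V-C].

Let $k\to\infty$. Then $\|\nabla\bar t\|^2\to\eta$ in $L^2$, and $\bar t$ has a bounded fourth moment. So the energy tends to $(1+\mu^2)/\eta$.

Each block moves by $\theta\nabla t$, where $\theta=(\mu-\bar t)/(\eta\sqrt k)$ is of order $k^{-1/2}$ in probability. The derivatives of $t$ grow at most polynomially. Up to a term tending to zero in probability, Taylor's formula therefore gives
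$$\bar t(r)=\frac1{\sqrt k}\sum_it(S^{(i)}+Z^{(i)})+\frac{\mu-\bar t(S)}{\eta\,k}\sum_i\nabla t(S^{(i)}+Z^{(i)})\cdot\nabla t(S^{(i)}).$$
The last sum divided by $k$ tends to $\gamma\eta$. What remains is $\gamma\mu+k^{-1/2}\sum_i[t(S^{(i)}+Z^{(i)})-\gamma t(S^{(i)})]$. By the central limit theorem,
$$\bar t(r)/\gamma\ \Rightarrow\ \mathcal N(\mu,\nu),\qquad \nu=\gamma^{-2}\,\mathrm E\,t(S+Z)^2-1.\tag{7}$$

### B. Polynomial and sinusoidal schemes

The variance $\nu$ equals $(1+1/Q)^\ell-1$ in the first case and $e^\eta-1$ in the second. Take $\mu=b\mu_0$, with $\mu_0$ slightly above $a\sqrt\nu$, and decode by the sign of $\bar t(r)$. This proves the following.

**Proposition 1.** *For all $a>0$, $0<Q<\infty$, integers $\ell\ge1$ and $\eta>0$,*
$$D^\star(a,Q)\le\frac Q\ell+\frac{a^2}\ell\sum_{j=0}^{\ell-1}\Big(1+\frac1Q\Big)^j,\tag{8}$$
$$D^\star(a,\infty)\le\frac1\eta+a^2\,\frac{e^\eta-1}\eta.\tag{9}$$

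The minimizer of $\Gamma_\ell$ satisfies $(\ell-1)/Q\le\sqrt2/a$. With this degree in (8), and $\eta=\sqrt2/a$ in (9), both bounds equal $a^2+\Gamma+O(1)$ for $a\ge1$, uniformly in $Q$. Table I lists the first cases.

*Table I. The best degree as a function of the host variance.*

| $Q/a$ | Detection function | $\Gamma(a,Q)$ |
|---|---|---|
| $(0,1]$ | linear (ISS) | $Q$ |
| $[1,\sqrt3]$ | degree 2 | $Q/2+a^2/(2Q)$ |
| $[\sqrt3,\sqrt6]$ | degree 3 | $Q/3+a^2/Q$ |
| $\infty$ | sinusoidal, $\eta=\sqrt2/a$ | $\sqrt2\,a$ |

### C. Fixed power per sample

The limit above makes the power per sample vanish. To first order, this is not needed. Fix $0<P'<P$ and put $\lambda=n^{-1/4}$ and $\psi_i=\lambda s_i+\varphi_i$. Decode by the sign of $\sum_i\cos(\lambda r_i+\varphi_i)$.

By Hoeffding's inequality, $|\sum\cos\psi_i|$ and $|\sum\cos2\psi_i|$ are at most $n^{2/3}$, except with probability at most $4\exp(-n^{1/3}/2)$. In the exceptional case, first move the host so that the phases $\psi_i$ are equally spaced. This costs $O(n^{3/2})$, hence $o(1)$ on average.

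Then add $x_i=-b\sqrt{2P'}\sin\psi_i$. The average energy is below $nP$ for large $n$.

For a suitable $C=C(P)$, we have $\|Z\|^2\le Cn$ except with probability $e^{-nP}$. In that case Taylor's formula gives the statistic as
$$\lambda\Big(b\sqrt{2P'}\sum_i\sin^2\psi_i-\sum_iZ_i\sin\psi_i\Big)+O(n^{2/3}).$$
Since $\sum\sin^2\psi_i\sim n/2$, we get $P_e\le\Phi(-(1-o(1))\sqrt{nP'})+e^{-nP}$. Let $P'\to P$ and compare with (3).

**Proposition 2.** *For an arbitrary host, a shared key and average energy $nP$, the smallest error probability for one bit is $\exp(-nP/2+o(n))$, as it is without a host.*

## IV. A lower bound for all schemes

The two terms of $\Gamma_\ell$ reflect a dilemma. If the direction $e$ varies slowly with the host, typical hosts lie far from the decision boundary, and bringing them back costs energy. If it varies quickly, the boundary is curved, and the noise crosses it more easily. This section shows that every scheme faces both costs.

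### A. Reductions and a change of measure

Take a Gaussian host and a scheme with $P_e\le\Phi(-a)$, where $a$ is large. Put
$$\omega=a^\beta,\qquad T=a/\omega,\qquad\zeta=a-a^{-1/2}.$$
The absolute constant $\beta>0$ is chosen small enough to meet finitely many requirements of the form $\omega^C\le a^{1/4}$. The constants in $O(\cdot)$ and $\lesssim$ are absolute: they do not depend on $n$, $Q$ or the scheme. An event is *negligible* if its probability is $O(a^{-2})$.

We aim at $D\ge a^2+\Gamma-O(a\omega^{-1/6})$. Since $D\ge a^2$ and $\Gamma\le\min(Q,\sqrt2a)$, we may assume $Q\ge T$ and $D\le a^2+2a$.

For some value of the key, the conditional energy plus the conditional error probability divided by $\Phi(-a)$ is at most $D+1$. Fix this value. The energy is now at most $D+1$, and the error probability given $b$ satisfies
$$\epsilon_b\lesssim a\,e^{-\sqrt a}\,e^{-\zeta^2/2}.\tag{10}$$

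For $0<\delta\le1$, define the smooth functions
$$U_\delta(y)=\Phi^{-1}\big(\Pr\{y+\sqrt\delta Z\in\mathcal A\}\big),\qquad U=U_1.$$
By the Neyman–Pearson lemma for two Gaussian laws, $U_\delta$ is $\delta^{-1/2}$-Lipschitz. This fact is well known in Gaussian isoperimetry [14].

We now steer part of the noise by an adapted drift, a device going back to Föllmer (see [15]). Write $\bar\delta=1-\delta$. Let $B$ be a standard Brownian motion independent of $S$. Let $h$ be a continuous process adapted to $(S,B)$ and bounded for each value of $S$. Set
$$Y_b=S+x_b+B_{\bar\delta}+\int_0^{\bar\delta}h\,d\tau,\qquad L_b=\int_0^{\bar\delta}h\cdot dB+\frac12\int_0^{\bar\delta}\|h\|^2d\tau.\tag{11}$$
Girsanov's theorem gives $\mathrm E\{e^{-L_b}\Phi(-bU_\delta(Y_b))\}=\epsilon_b$. Also, $\Phi(-\lambda)\ge e^{-\lambda^2/2}/(3+3\lambda)$ for $\lambda\ge0$. Markov's inequality and (10) then show that, outside a negligible event,
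$$b\,U_\delta(Y_b)\ge\lambda\quad\text{for every }\lambda\in[0,\zeta]\text{ such that }\lambda^2+2L_b\le\zeta^2.\tag{12}$$

### B. Geometry around one host

Let $G$ be the set of hosts with $bU(s+x_b)\ge\zeta$ for both signs. By (12) with $\delta=1$, its complement is negligible. On $G$, the Lipschitz property gives $d\ge\zeta$.

Define the excess energy by $\Xi=0$ off $G$ and, on $G$,
$$\Xi=\|m\|^2+d^2-\zeta^2=\|m\|^2+2\zeta(d-\zeta)+(d-\zeta)^2.\tag{13}$$
Then
$$\mathrm E\,\Xi\le D-a^2+O(\sqrt a)\lesssim a.\tag{14}$$

Write $m=-ue+m_\perp$ with $m_\perp\perp e$. Let $G_1=G\cap\{\Xi\le\zeta^2/16\}$, so that $\Pr\{S\notin G_1\}\lesssim1/a$.

For $s\in G_1$ and $|\theta|\le\zeta/4$, we have $d-b(u+\theta)\ge\zeta/2$. Therefore
$$\|x_b-\theta e\|\le d-b(u+\theta)+\|m_\perp\|^2/\zeta.$$
Since $bU(s+\theta e)\ge\zeta-\|x_b-\theta e\|$ for both signs,
$$|U(s+\theta e)-u-\theta|\le\Xi/\zeta\qquad(s\in G_1,\ |\theta|\le\zeta/4).\tag{15}$$
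Thus $u$ measures the offset of the host from the decision boundary.

### C. Two mirror hosts

Let $\Theta=Q+\bar\delta$ and let $X$ be a standard Brownian motion on $[0,\Theta]$. Reversing the sign of its bridge gives
$$X'_\tau=(2\tau/\Theta)X_\Theta-X_\tau.$$
This is a Brownian motion with the same endpoint, and the pair $(X,X')$ is exchangeable. For $\tau\le\tau'$, the cross-covariance of $X_\tau$ and $X'_{\tau'}$ is $\tau(2\tau'/\Theta-1)I_n$.

Take $S=X_Q$ and $B_\tau=X_{Q+\tau}-X_Q$. A prime denotes the same quantity computed from $X'$. The two hosts have correlation $1-2\bar\delta/\Theta$, and $S+B_{\bar\delta}=S'+B'_{\bar\delta}$.

Let $p_j=\mathrm E\|e_j\|^2$ be the Hermite weights of the direction $e$. They sum to one. We first show that $e$ varies slowly:
$$\sum_jp_j\min(1,j/Q)\lesssim\frac{\log a}a.\tag{16}$$

Put $n_b=x_b-b\zeta e$. On $G$, (13) gives $\|n_b\|^2\le2\Xi$ and $\zeta\|n_+-n_-\|\le\Xi$. Use (11) with $\delta=1/2$ and $h=-b\zeta e$:
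$$Y_b=X_\Theta+b\zeta e/2+n_b,\qquad 2L_b=\zeta^2/2-2b\zeta\,e\cdot B_{1/2}.$$
Outside a negligible event, both hosts are in $G$, and $|e\cdot B_{1/2}|$ and its mirror image are at most $\log a$. Then (12) applies with $\lambda=\zeta/\sqrt2-2\log a$. Since $U_{1/2}$ is $\sqrt2$-Lipschitz,
$$\|\zeta(e+e')/2+n_+-n'_-\|=\|Y_+-Y'_-\|\ge\zeta-O(\log a).$$

Square this inequality and add its mirror image. With $\|e+e'\|^2=4-\|e-e'\|^2$, we obtain
$$\zeta^2\|e-e'\|^2\lesssim\Xi+\Xi'+a\log a.$$
By (5), $\mathrm E\|e-e'\|^2=2\sum_jp_j(1-\rho^j)$ with $\rho=1-1/(Q+\frac12)$. Taking expectations and using (14) proves (16).

### D. The cost of a varying direction

Let $\kappa=e^{-T/Q}$ and smooth the direction:
$$f(s)=\mathrm E_Z\,e\big(\kappa s+\sqrt{Q(1-\kappa^2)}\,Z\big)=\sum_j\kappa^je_j(s).$$
Clearly $\|f\|\le1$. Gaussian integration by parts and Bessel's inequality bound the Frobenius norm of its Jacobian at every point:
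$$\|\nabla f\|^2\le\frac{\kappa^2}{Q(1-\kappa^2)}\le\frac1{2T}.$$
By (16), little is lost in the smoothing:
$$\mathrm E\|e-f\|^2\le\sum_jp_j(1-\kappa^{2j})\lesssim\frac{\log a}\omega\lesssim\omega^{-2/3}.\tag{17}$$

Put $J=\mathrm E\|\nabla f\|^2=\sum_jp_j\kappa^{2j}j/Q$. The central estimate of the article is
$$\mathrm E\,\Xi\ \ge\ \mathrm E\{u^2\mathbf 1_G\}+\frac{a^2}2J-O(a/\omega).\tag{18}$$
Its proof uses the mirror hosts again, with a drift that follows the smoothed direction as the noise accumulates. This choice yields the sharp factor $1/2$. The details are in Appendices A and B.

### E. The direction is nearly a gradient

Write $S=\kappa S^\circ+\sqrt{Q(1-\kappa^2)}\,Z$, where $S^\circ$ is a host independent of $Z$. Put $f^\circ=f(S^\circ)=\mathrm E\{e(S)\mid S^\circ\}$. The mean square of $e(S)-f^\circ$ is the sum in (17).

As $Q\ge T$, we have $Q(1-\kappa^2)\ge T/2$. Given $S^\circ$, the laws of $S$ and $S+\theta f^\circ$ are thus within $O(\theta/\sqrt T)$ in total variation. Integrating the bounded derivative $f^\circ\cdot\nabla U(S+\theta f^\circ)$ over $0\le\theta\le\omega$ gives
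$$\mathrm E\{U(S+\omega f^\circ)-U(S)\}=\omega\,\mathrm E\{f^\circ\cdot\nabla U(S)\}+O(\omega^2/\sqrt T).$$
Replacing $f^\circ$ by $e(S)$ changes each side by $O(\omega^{2/3})$. By (14) and (15), the left side is then at least $\omega-O(1)$. So $\mathrm E\{e\cdot\nabla U\}\ge1-O(\omega^{-1/3})$. Both vectors have norm at most one, hence $\mathrm E\|\nabla U-e\|^2\lesssim\omega^{-1/3}$.

Let $V$ be $U$ clipped at $\pm\sqrt{a\omega}$. On $G_1$, (15) gives $|U|\le|u|+\Xi/\zeta\le2\sqrt\Xi$. The clipping level is therefore reached with probability $O(1/\omega)$. Moreover, $V^2\le u^2+2\sqrt{a\omega}\,\Xi/\zeta$ on $G_1$, and $V^2\le a\omega$ elsewhere. With (17), we conclude that
$$\mathrm E\|\nabla V-f\|^2\lesssim\omega^{-1/3},\qquad \mathrm EV^2\le\mathrm E\{u^2\mathbf 1_G\}+O(\sqrt{a\omega}).\tag{19}$$

### F. Synthesis

Expand $V=\sum_\ell V_\ell$. For $\ell\ge1$, the components of degree $\ell-1$ of $\nabla V$ and of $f$ have mean squares
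$$q_\ell=(\ell/Q)\,\mathrm EV_\ell^2,\qquad \tilde q_\ell=p_{\ell-1}\kappa^{2(\ell-1)}.$$
By (19), $\sum(\sqrt{q_\ell}-\sqrt{\tilde q_\ell})^2\lesssim\omega^{-1/3}$. The Cauchy–Schwarz inequality then gives $\sum|q_\ell-\tilde q_\ell|\lesssim\omega^{-1/6}$. By (17), the weights $\pi_\ell=\min(q_\ell,\tilde q_\ell)$ sum to $1-O(\omega^{-1/6})$.

Chaining (14), (18) and (19),
$$D-a^2+O(a/\omega)\ \ge\ \mathrm EV^2+\frac{a^2}2J\ \ge\ \sum_{\ell\ge1}\pi_\ell\Gamma_\ell\ \ge\ \Gamma(a,Q)-O(a\omega^{-1/6}).\tag{20}$$

A scheme for arbitrary hosts serves every Gaussian host. Since the constants do not depend on $Q$, letting $Q\to\infty$ covers that case too. Together with Proposition 1, this proves the main result, with $c=\beta/6$.

**Theorem 1.** *There are absolute constants $c,C,a_0>0$ such that, for all $a\ge a_0$ and $0<Q\le\infty$,*
$$a^2+\Gamma(a,Q)-Ca^{1-c}\ \le\ D^\star(a,Q)\ \le\ a^2+\Gamma(a,Q)+C.$$
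*In particular, $\sqrt{D^\star(a,\infty)}=a+1/\sqrt2+o(1)$ as $a\to\infty$.*

### G. A structural property of optimal schemes

Consider keyless schemes with $a\to\infty$ and $D\le a^2+\Gamma+o(a)$. Suppose that $2Q^2/a^2$ has a limit strictly between $\ell(\ell-1)$ and $\ell(\ell+1)$.

Every other $\Gamma_k$ then exceeds $\Gamma_\ell$ by at least a fixed multiple of $a$. So (20) forces $\pi_\ell\to1$. As $\sum_kq_k\le1$, it follows that $q_\ell\to1$. With (17) and (19), we get $\mathrm E\|\nabla V_\ell-e\|^2\to0$.

Inequality (20) also gives $\mathrm EV^2\le Q/\ell+o(a)$. Since $\mathrm EV_\ell^2=q_\ell Q/\ell$, we have $\mathrm E(V-V_\ell)^2=o(a)$.

Finally, $\mathrm E\|x_b-b\zeta e\|^2=O(a)$. On $G$ this follows from (13) and (14). Off $G$, the energy spent is at most $D-\zeta^2\Pr\{S\in G\}=O(a)$. Taking $t=V_\ell/\sqrt{\mathrm EV_\ell^2}$ yields the next statement.

**Theorem 2.** *Fix $\ell\ge1$. Let $a\to\infty$, with $2Q^2/a^2$ tending to a point of $(\ell(\ell-1),\ell(\ell+1))$. Consider any keyless schemes, of any lengths, with $P_e\le\Phi(-a)$ and $D\le D^\star(a,Q)+o(a)$. Then there are centered, unit-variance solutions $t$ of (4), with $\eta=\ell/Q$, such that for both bits*
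$$\mathrm E\big\|x_b(S)-b\,a\,\eta^{-1/2}\nabla t(S)\big\|^2=o(a^2).$$
*Moreover, the smoothed decoder satisfies $\sqrt\eta\,U(S)-t(S)\to0$ in probability.*

In this regime, the gradient rule and the fundamental equation of [1] are thus asymptotically necessary for optimality, without any assumption of smoothness or normality.

## V. Conditions, limits and extensions

### A. The average energy constraint is essential

Rule (6) spends more energy on unfavorable hosts. If this is forbidden, the loss is of first order. Appendix C proves the following, with constants that are not optimized.

**Proposition 3.** *Let $10\le Q\le\infty$ and let $a$ exceed an absolute constant. Suppose $P_e\le\Phi(-a)$ and $\|x_b\|^2\le D$ for every host, bit and key. Then $D\ge\frac{10}9a^2$.*

### B. Limits

Theorem 1 is asymptotic in the reliability, and we do not quantify the length needed to approach (8) and (9). The attack is additive white Gaussian noise. Both hypotheses are marked, so the theorem does not give the best operating characteristic of a zero-bit detector.

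### C. Extension to several bits

Take a finite constellation in $\mathbb R^k$ with average energy $D_0\ge k$. Send its coordinates, multiplied by $\sqrt\nu$, with the sinusoidal scheme on $k$ disjoint groups of samples. By (7), minimum-distance decoding approaches the error probability that the constellation has without a host.

For $\eta=\sqrt{2k/D_0}$, the limiting energy is
$$D_0\frac{e^\eta-1}\eta+\frac k\eta=D_0+\sqrt{2kD_0}+O(k).$$
At high reliability, an arbitrary host is therefore free to first order for every fixed payload. We prove that the second-order term is optimal only for one bit.

## VI. About lattice DC-DM

Let $\Lambda$ be any lattice, and replace the host by its projection on the span of $\Lambda$. In DC-DM, bit $b$ selects a coset $\Lambda+c_b$. Both cosets are shifted by a common dither, uniform on the Voronoi cell. The watermark is $x_b=\alpha(y_b-s)$, where $y_b$ is the point of the shifted coset nearest to $s$.

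The energy is $D=\alpha^2\sigma^2(\Lambda)$, where $\sigma^2(\Lambda)$ is the mean squared norm on the Voronoi cell.

The midpoint $(y_++y_-)/2$ lies in a coset of $\Lambda/2$, and the dither is also uniform modulo $\Lambda/2$. Therefore
$$\mathrm E\|m\|^2\ge\alpha^2\sigma^2(\Lambda/2)=D/4.$$
We insert this in (3).

**Proposition 4.** *For every lattice, pair of cosets, compensation factor and decoder, uniformly dithered DC-DM with $P_e\le\Phi(-a)$ has $D\ge4a^2/3$.*

This bound is a close relative of the inequality, proved by Autissier and by Magazinov [16], that $\sigma^2(\Lambda)$ is at least a third of the squared covering radius.

STDM with step $\Delta$ has $D=\Delta^2/12$ and $P_e\le2\Phi(-\Delta/4)$. It therefore achieves $4a^2/3+O(1)$. For one bit at high reliability, the sparsest lattice is thus the best one up to a bounded term, as [11] suggests.

As a claim about all schemes, however, the conjecture is false. With $\eta=1/4$, (9) gives $D^\star(a,\infty)\le4+1.137a^2$. This is below $4a^2/3$ whenever $\Phi(-a)\le10^{-6}$.

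## VII. Conclusion

Under an average constraint, the energy of one reliable bit on dirty paper is now determined to second order, for every Gaussian host variance and for arbitrary hosts. The excess over the host-free value is the sum of an offset cost and a curvature cost. Solutions of the fundamental equation balance the two optimally, whereas lattice DC-DM already loses at first order. The best constant under a peak constraint and the second-order term for larger payloads remain open.

## Appendix A. Moments of the smoothed direction

Use the mirror hosts with $\delta=\omega^{-2}$. Time integrals run over $[0,\bar\delta]$. Define
$$F=f\big(\sqrt{Q/\Theta}\,X_\Theta\big),\quad M_\tau=\mathrm E\{F\mid X_{Q+\tau}\},\quad N_\tau=M_\tau-M_0,\quad I=\int N_\tau\,d\tau.$$
Note that $F'=F$.

### A. Size of the martingale

$N$ is a bounded martingale. Since $\|\nabla f\|^2\le1/(2T)$, the trace of its quadratic variation grows at rate at most $1/(2T)$. Itô's formula gives $\mathrm E\|N_\tau\|^2\le1/(2T)$ and $\frac d{d\tau}\mathrm E\|N_\tau\|^4\le\frac3T\mathrm E\|N_\tau\|^2$. Hence
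$$\mathrm E\|I\|^4\le\mathrm E\Big(\int\|N\|^2\Big)^2\lesssim T^{-2}.\tag{21}$$

### B. Cancellation between the mirror paths

Put $\varepsilon_\tau=(\bar\delta-\tau)/\Theta\le1/Q$ and $c_\tau=\sqrt{Q/\Theta}\,(1-2\varepsilon_\tau)$. Formula (5) and the covariances of Section IV-C give
$$\mathrm E\|M_\tau\|^2=\mathrm E\{M_\tau\cdot F\}=\sum_jp_j\kappa^{2j}(1-\varepsilon_\tau)^j,$$
$$\mathrm E\{M_\tau\cdot M'_\tau\}=\sum_jp_j\kappa^{2j}(1-\varepsilon_\tau)^j(1-2\varepsilon_\tau)^j,\qquad \mathrm E\{e'\cdot M_\tau\}=\sum_jp_j\kappa^jc_\tau^j.$$
Consequently, with $\varepsilon=\varepsilon_\tau$,
$$\mathrm E\|M_\tau+M'_\tau-2F\|^2=\sum_jp_j\kappa^{2j}\big[4-6(1-\varepsilon)^j+2(1-\varepsilon)^j(1-2\varepsilon)^j\big].$$
The bracket is at most $4-6(1-j\varepsilon)+2e^{-3j\varepsilon}\le9j^2\varepsilon^2$. Also $\kappa^{2j}(j/Q)^2\le T^{-2}$. Applying this at times $\tau$ and $0$ gives
$$\mathrm E\|I+I'\|^2\lesssim T^{-2}.\tag{22}$$

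### C. The main term

Define
$$W=(e'-e)\cdot(I-I')-\int\big(\|N\|^2+\|N'\|^2\big).$$
The martingale property gives $\mathrm E\{e\cdot N_\tau\}=0$ and $\mathrm E\|N_\tau\|^2=\mathrm E\|M_\tau\|^2-\mathrm E\|M_0\|^2\le\tau J$.

Next, $c_0\ge1-3/Q$ and $c_\tau-c_0\ge(2\tau/Q)(1-3/Q)$. Using $c_\tau^j-c_0^j\ge jc_0^{j-1}(c_\tau-c_0)$ and $\kappa^j\ge\kappa^{2j}$,
$$\mathrm E\{e'\cdot N_\tau\}\ge2\tau\sum_jp_j\kappa^{2j}\frac jQ\Big(1-\frac{3j}Q\Big)\ge2\tau J-O(T^{-2}).$$
Integrating and adding the mirror terms yields
$$\mathrm EW\ge\bar\delta^2J-O(T^{-2}).\tag{23}$$

## Appendix B. Proof of inequality (18)

### A. The drift and a typical event

We keep the notation of Appendix A. Let $\Pi$ be the orthogonal projection on $e^\perp$. Put
$$v_b=x_b+ue=b\,d\,e+m_\perp.$$
On $G$, we have $\|v_b\|^2=\zeta^2+\xi$, where $\xi=\Xi-u^2\ge0$. We use (11) with
$$h_\tau=-v_b-b\zeta\,\Pi N_\tau.$$

Each variable below has a root mean square at most a constant times its listed size.

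| Variables | Size |
|---|---|
| $\sqrt\Xi$ and $\mathbf 1_G\,m_\perp\cdot B_{\bar\delta}$ | $\sqrt a$ |
| $e\cdot B_{\bar\delta}$ and $U(S)-U(S')$ | $1$ |
| $e-e'$, $(\int\lVert N\rVert^2)^{1/2}$ and $\int\Pi N\cdot dB$ | $T^{-1/2}$ |
| $I+I'$ | $T^{-1}$ |

For $U$, (5) gives $\mathrm E(U(S)-U(S'))^2\le4\mathrm E\|\nabla U\|^2\le4$. For $e-e'$, use (5) and (16). The other entries follow from (14), (21), (22) and Itô's isometry.

Let $\mathcal E$ be the event on which:

- both hosts lie in $G$;
- (12) holds for both signs and both paths;
- each listed variable and its mirror image has norm at most $\omega^4$ times its size.

This event is invariant under the exchange of $X$ and $X'$, and $\Pr(\mathcal E^c)\lesssim\omega^{-8}$.

We work on $\mathcal E$. The symbol $O^*$ hides a factor $\omega^C$, where $C$ is absolute and does not depend on $\beta$. By (13), $d-\zeta=O^*(1)$ and $m=O^*(\sqrt a)$. Both hosts are in $G_1$, so (15) gives $u-u'=O^*(1)$.

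### B. The two endpoints must be far apart

Expanding (11),
$$2L_b=\bar\delta(\zeta^2+\xi)+\zeta^2\!\int\|\Pi N\|^2+bH+O^*(\sqrt a),\qquad H=2\zeta\,(m_\perp\cdot I-e\cdot B_{\bar\delta}).$$
In particular $\zeta^2-2L_b=\delta\zeta^2+O^*(a)$, which lies in $[0,\zeta^2]$. Let $\lambda_b$ be its square root. Then
$$2\zeta\sqrt\delta\,\lambda_b=\delta\zeta^2+\lambda_b^2-(\lambda_b-\sqrt\delta\,\zeta)^2=\delta\zeta^2+\lambda_b^2-O^*(1).$$

By (12) and the Lipschitz property, $\|Y_+-Y'_-\|\ge\sqrt\delta(\lambda_++\lambda'_-)$. Therefore
$$2\zeta\|Y_+-Y'_-\|\ge4\delta\zeta^2-\bar\delta(\xi+\xi')-\zeta^2\!\int\big(\|N\|^2+\|N'\|^2\big)-(H-H')-O^*(\sqrt a).\tag{24}$$

### C. Their actual distance

We have $Y_b=X_\Theta-ue+\delta v_b-b\zeta\Pi I$. Hence $Y_+-Y'_-=\delta(v_+-v'_-)+w$, where
$$w=u'e'-ue-\zeta(\Pi I+\Pi'I').$$

This remainder is $O^*(1)$. Indeed,
$$u'e'-ue=(u'-u)e'+u(e'-e),\qquad \Pi I+\Pi'I'=\Pi(I+I')+(\Pi'-\Pi)I',$$
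and $\Pi'-\Pi$ has operator norm at most $2\|e-e'\|$.

Apply $2\zeta\|y\|\le\delta\zeta^2+\|y\|^2/\delta$ to $y=\delta v_++w/2$ and to $y=-\delta v'_-+w/2$. Since $v_+-v'_-=\zeta(e+e')+O^*(\sqrt a)$, the triangle inequality gives
$$2\zeta\|Y_+-Y'_-\|\le4\delta\zeta^2+\delta(\xi+\xi')+\zeta\,(e+e')\cdot w+O^*(\sqrt a).\tag{25}$$

Moreover,
$$(e+e')\cdot\Pi I=(e'-e)\cdot I+\tfrac12\|e-e'\|^2\,e\cdot I,$$
and the last term is $O^*(a^{-3/2})$. With the mirror identity, this gives
$$\zeta\,(e+e')\cdot w=\zeta(1+e\cdot e')(u'-u)-\zeta^2(e'-e)\cdot(I-I')+O^*(\sqrt a).$$

### D. Final expression

Comparing (24) with (25), we find on $\mathcal E$ that
$$\xi+\xi'\ge\zeta^2W-\big[H-H'+\zeta(1+e\cdot e')(u'-u)\big]-O^*(\sqrt a).$$
The bracket is bounded on $\mathcal E$ and changes sign when the paths are exchanged. Its integral over $\mathcal E$ is therefore zero.

By (21), the bound $\mathrm E\|e-e'\|^2\lesssim1/T$ and Hölder's inequality,
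$$\mathrm E\{|W|\mathbf 1_{\mathcal E^c}\}\lesssim T^{-1}\Pr(\mathcal E^c)^{1/4}\lesssim\frac1{a\omega}.$$
Now use $\xi\ge0$ on $G$ and (23):
$$2\,\mathrm E\{\xi\mathbf 1_G\}\ge\zeta^2\bar\delta^2J-O(a/\omega)-O^*(\sqrt a).$$
Since $J\le\omega/a$ and $\delta=\omega^{-2}$, the right side is $a^2J-O(a/\omega)$ for small $\beta$. This is (18). ∎

## Appendix C. The peak constraint

It suffices to treat finite $Q\ge10$. Suppose that $\|x_b\|\le k$ always, where $a^2=0.9k^2$. Fix a key with $P_e\le\Phi(-a)$. Then (10) and (12) hold, and the complement of $G$ is negligible.

Use the mirror hosts with $\delta=1/2$ and $h=-x_b$. We have $Y_b=X_\Theta+x_b/2$. With probability $1-o(1)$, also $2L_b\le(\frac12+o(1))k^2$ for both paths. So (12) applies with $\lambda^2=(0.4-o(1))k^2$, and the Lipschitz property gives $\|x_+-x'_-\|^2\ge8\lambda^2$. It follows that
$$x_+\cdot x'_-\le-(0.6-o(1))k^2,\qquad\|x'_-+x_+/2\|^2\le(0.65+o(1))k^2.$$

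Consider the displaced host $\tilde S=S'-x_+(S)/2$. On $G$, we have $U(S'+x'_-)\le-\zeta$. Hence, with probability $1-o(1)$,
$$U\big(\tilde S+x_+(\tilde S)\big)\le\big(1+\sqrt{0.65}-\sqrt{0.9}+o(1)\big)k\le0.86k.$$

Given $S$, the host $S'$ is Gaussian with variance $2Q^2/(Q+\frac12)^2\ge1.8$ per sample. The Kullback–Leibler divergence of the law of $\tilde S$ from the host law is thus at most $k^2/14.4$.

By the data processing inequality, the set $\{s:U(s+x_+(s))\le0.86k\}$ has host probability at least $e^{-0.07k^2}$ for large $a$. So
$$\epsilon_+\ge e^{-0.07k^2}\,\Phi(-0.86k)\ge e^{-0.44k^2}$$
for large $a$. This contradicts $\epsilon_+\le2\Phi(-a)\le e^{-0.45k^2}$. ∎
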